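# Nearly optimal first-order methods for solving Nash equilibrium problems that are monotone under unknown weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies $N$-player Nash equilibrium problems satisfying Rosen's condition: the players' gradients form a monotone map once their costs are multiplied by suitable positive weights. The weights are unknown and may be arbitrarily unbalanced. We assume that the strategy sets have diameter at most $D$, that each gradient is $L$-Lipschitz with respect to the largest change in a player's strategy, and that the gradient noise is unbiased and bounded by $\sigma$. Let $C=1+LD^2/\varepsilon+\sigma^2D^2/\varepsilon^2$, and let $H\le N$ be the number of dyadic scales occupied by the weights.

It is shown that $\tilde{\mathcal O}(HC)$ gradient evaluations per player yield, with constant probability, a point at which every player is $\varepsilon$-optimal. The hidden logarithms do not depend on the weights. If the weights are known, $\tilde{\mathcal O}(C)$ evaluations per player suffice. For small $\varepsilon/(LD^2)$ and large dimension, both bounds are optimal up to logarithms among all randomized methods that query the players' own gradients. Hence not knowing the weights costs a factor $H$. For exact gradients, a deterministic accelerated block-decomposition method with weight-free complexity is also given for composite problems.

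**Keywords:** Nash equilibrium, diagonal concavity, block decomposition, stochastic approximation, complexity, lower bounds.

**AMS subject classifications:** 90C60, 90C33, 91A10, 47H05, 65K15.

## 1 Introduction

Monotonicity is the standing hypothesis behind the proximal point method and the block-decomposition (BD) methods built on it [10]. He and Monteiro [6] combined a BD scheme with an accelerated gradient method and obtained complexity bounds for two-player composite Nash equilibrium (CNE) problems with a monotone gradient map. That hypothesis, unlike the equilibria, depends on the units in which each player measures its cost. For instance, their example $\Psi_1=x^2-xy$, $\Psi_2=y^2-3xy$ is monotone, and ceases to be so when $\Psi_2$ is doubled. The goal of this paper is to determine the complexity of the problem when suitable units exist but are not known.

The $N$-player CNE problem asks for $z=(z_1,\dots,z_N)$ such that
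$$z_i\in\operatorname{Argmin}_x\{\Psi_i(x,z_{-i})+g_i(x)\},\qquad i=1,\dots,N.$$
Write $F_i:=\nabla_{z_i}\Psi_i$. The unit-free form of monotonicity, which goes back to Rosen [15], requires weights $r_1,\dots,r_N>0$ such that
$$\sum_i r_i\langle F_i(z)-F_i(z'),z_i-z_i'\rangle\ge0\quad\text{for all feasible }z,z'. \tag{1}$$

Two observations show that (1) is more than a change of notation. First, the weights cannot be assumed comparable. The scalar game $F_i=z_i-4z_{i-1}$, with $z_0:=0$, satisfies (1) with $r_i=16^{-i}$, and every valid choice has $r_{i-1}\ge4r_i$. Second, the usual analysis controls a weighted sum of errors, which says little about a player of small weight. In fact, the exact proximal point method can need $2^{\Omega(N)}$ iterations to reach constant accuracy (Proposition 2.2).

Our main result is that the complexity depends on the weights only through
$$H:=\text{the number of distinct values among }\lfloor\log_2r_1\rfloor,\dots,\lfloor\log_2r_N\rfloor ,$$
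which never exceeds $N$. Assume the diameter, Lipschitz and noise bounds stated in the abstract (conditions A.1–A.4 below), and set
$$C:=1+\frac{LD^2}{\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}.$$
A *call* returns one player's noisy gradient, and a *round* consists of at most one call per player. The cost of making every player $\varepsilon$-optimal with constant probability is as follows.

| | calls | rounds |
|---|---|---|
| weights known | $\tilde\Theta(NC)$ | $\tilde\Theta(HC)$ |
| weights unknown | $\tilde\Theta(NHC)$ | $\tilde\Theta(HC)$ |

The upper bounds are Theorems 4.1 and 4.2, and their logarithmic factors involve neither the weights nor the dimension. The lower bounds are Theorem 5.1. They hold for all randomized methods when $N\ge2$, the ratio $\varepsilon/(LD^2)$ is below a universal constant, and the dimension is large.

The methods use *friction*, that is, a penalty proportional to the distance a player moves. Friction lets heavy players come to rest, after which lighter players can converge. It also consumes accuracy, and a player cannot tell when its turn has come. A randomized rule decides when a player's accumulated friction is discarded.

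Section 2 describes the problem and treats exact gradients. Section 3 develops a stochastic procedure that settles one scale of weights, and Section 4 uses it to prove the upper bounds. Section 5 proves the lower bounds.

### 1.1 Previous most related works

Rosen [15] proved uniqueness of the equilibrium and convergence of gradient dynamics under strict forms of (1). For equal weights, optimal or nearly optimal rates are available with exact gradients [11, 12] and with stochastic gradients [5, 8]. Among recent block methods, Luo, Rodomanov and Stich [9] obtain communication bounds that depend only on the cross Lipschitz constants. Podlipnova et al. [14] determine the gradient complexity of saddle-point problems with nonlinear coupling.

These complexity results concern a map that is monotone as given. When they are applied after rescaling, the guarantee for an individual player deteriorates with $\max_ir_i/\min_ir_i$. The weights also enter the constants of learning results under (1), such as [4]. Anagnostides et al. [3] handle unknown weights in harmonic games with an ellipsoid method, whose cost depends on the dimension. We are not aware of an earlier dimension-free bound that is uniform over the weights in (1), or of a lower bound separating known from unknown weights.

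Several ingredients come from other work. Dry friction in proximal algorithms is studied in [1], and the accumulation of regularizers follows [2, 5]. The logarithmic distance generating function, and the use of a norm penalty to absorb its stability term, come from parameter-free online learning [7]. The inner fixed-point iteration is Nemirovski's [11]. The lower bound uses a bilinear chain as in [12] and the random rotation argument of [17].

### 1.2 Notation and basic definitions

All spaces are finite dimensional inner product spaces. We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$, and set
$$\|z\|_\infty:=\max_i\|z_i\|,\qquad \|z\|_r^2:=\sum_ir_i\|z_i\|^2 .$$
For $S\subseteq[N]$, the blocks of $z$ inside and outside $S$ are $z_S$ and $z_{-S}$. The Bregman distance of a differentiable convex function $\Omega$ is $V(x,y)=\Omega(x)-\Omega(y)-\langle\nabla\Omega(y),x-y\rangle$.

We use the following inequality [13, Theorem 3.5]. If $\xi^1,\dots,\xi^T$ are martingale differences with $\|\xi^t\|\le\sigma$, then
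$$\Pr\Big(\Big\|\frac1T\sum_t\xi^t\Big\|>\eta\Big)\le2\exp\Big(-\frac{T\eta^2}{2\sigma^2}\Big). \tag{2}$$

## 2 BD framework for weighted monotone CNE problems

The first of the two subsections below states the assumptions and shows that the proximal point method can be exponentially slow. The second gives a framework with weight-free complexity and an accelerated instance of it.

### 2.1 Weighted monotone Nash equilibrium problems

Let $g_i$ be proper closed convex functions, and set $X_i:=\operatorname{dom}g_i$ and $X:=\prod_iX_i$. We assume:

**A.1** each $X_i$ is compact with diameter at most $D$, and $\Psi_i(\cdot,z_{-i})$ is differentiable on $X_i$ for every $z\in X$;

**A.2** there are $L_i\ge0$ and $\ell>0$ such that, for all $z,z'\in X$,
$$\|F_i(z)-F_i(z')\|\le L_i\|z_i-z_i'\|+\ell\max_{j\ne i}\|z_j-z_j'\|;$$

**A.3** inequality (1) holds on $X$ for some positive weights $r$.

With $L:=\ell+\max_iL_i$, the map $F$ is $L$-Lipschitz in $\|\cdot\|_\infty$. Condition A.3 makes each $\Psi_i(\cdot,z_{-i})$ convex, and it persists when some players are held fixed. The functions $g_i$ and the constants in A.1 and A.2 are known. Only evaluations of the $F_i$ are counted.

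A point $z\in X$ is an *$\varepsilon$-Nash equilibrium* if no player can lower $\Psi_i+g_i$ by more than $\varepsilon$ through a unilateral move. By convexity, it suffices that $\operatorname{dist}(0,F_i(z)+\partial g_i(z_i))\le\varepsilon/D$ for all $i$.

**Lemma 2.1.** *Assume A.2, and let the players be split into ordered groups. Suppose that the gradient map of each group does not depend on later groups and is $\nu$-strongly monotone in the group's own strategies, where $\nu>0$. Then A.3 holds with weights that are constant on each group.*

*Proof.* Give group $j$ the weight $\Lambda^{-2j}$, where $\Lambda\ge1$, and let $d=z-z'$. If player $k$ is in an earlier group than player $i$, then $\sqrt{r_i}\|d_k\|\le\|d\|_r/\Lambda$. Hence the left side of (1) is at least
$$\nu\|d\|_r^2-\frac L\Lambda\|d\|_r\sum_i\sqrt{r_i}\|d_i\|\ge\Big(\nu-\frac{L\sqrt N}{\Lambda}\Big)\|d\|_r^2,$$
which is nonnegative for large $\Lambda$. □

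**Proposition 2.2.** *Let $N\ge2$ and $0<\lambda\le1$. There are a game satisfying A.1–A.3 with $D=2$ and $L=5$, and a starting point, such that none of the first $2^{N-2}/\lambda$ exact proximal point iterates with stepsize $\lambda$ is a $1/40$-Nash equilibrium.*

*Proof.* Let $\omega_j=\lambda2^{j-1-N}$, and define $\alpha\in(0,1]$ by $1+\lambda\alpha=e^{\omega_2}$. Player 1 minimizes $\alpha z_1^2/2$ on $[1,2]$. Player $j\ge2$ minimizes $|z_j-t_j|^2/2$ on the unit disc of $\mathbb C$, where
$$t_2=e^{-\mathrm i\log z_1},\qquad t_j=\frac{z_{j-1}^2}{\max\{|z_{j-1}|^2,1/4\}}\quad(j\ge3).$$
Condition A.2 holds with $L_i=1$ and $\ell=4$, and Lemma 2.1 gives A.3. In particular, each proximal step has a unique solution.

For $k\le2^{N-2}/\lambda$, the recursion $z^k-z^{k-1}=-\lambda F(z^k)$ has the feasible solution
$$z_1^k=2e^{-k\omega_2},\qquad z_j^k=\frac{\lambda\,t_j^k}{1+\lambda-e^{-\mathrm i\omega_j}} .$$
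Indeed, by induction on $j$, the target $t_j^k$ has modulus one and turns by $\omega_j$ per iteration, and $2/3\le|z_j^k|\le1$. It follows that $|z_N^k-t_N^k|\ge\frac4{3\lambda}\sin(\lambda/4)\ge\frac14$. So player $N$ can gain at least $1/32$. □

### 2.2 A block-decomposition framework with friction

**[F-BD] Friction framework for the CNE problem**

0) Let $z^0\in X$ and $\rho,\lambda>0$ be given. Set $k=1$ and
$$\mu=\frac{\rho}{2D},\qquad \kappa=1+\frac1{\lambda\mu},\qquad \eta=\frac{\rho}{(10N\kappa)^2};$$

1) find $z^k\in X$, $s_i^k\in\partial g_i(z_i^k)$ and $n_i^k\in\partial\|\cdot\|(d_i^k)$, where $d^k:=z^k-z^{k-1}$, such that for every $i$
$$\big\|F_i(z^k)+s_i^k+\mu(z_i^k-z_i^0)+d_i^k/\lambda+4k\eta\,n_i^k\big\|\le\eta; \tag{3}$$

2) if $\|F(z^k)+s^k\|_\infty\le\rho$, stop; otherwise increase $k$ by one and return to step 1.

**end**

The weights appear nowhere in the framework. The friction coefficient $4k\eta$ grows fast enough to absorb the errors allowed in (3).

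**Theorem 2.3.** *Under A.1–A.3, the F-BD framework stops within $1+H\lceil3\kappa\log(4N\kappa)\rceil$ iterations.*

*Proof.* Let $k\ge2$. Subtract the vector in (3) for iteration $k-1$ from the one for iteration $k$, take the inner product with $\lambda r_id_i^k$, and sum over $i$. By (1), the monotonicity of $\partial g_i$, and the relations $\langle n_i^k,d_i^k\rangle=\|d_i^k\|$ and $\|n_i^{k-1}\|\le1$, we get
$$(1+\lambda\mu)\|d^k\|_r^2\le\sum_ir_i\big(\|d_i^{k-1}\|-2\lambda\eta\big)\|d_i^k\| .$$
Set $W_k^2:=\sum_ir_i(\|d_i^k\|-2\lambda\eta)_+^2$. The Cauchy–Schwarz inequality gives
$$(1+\lambda\mu)\|d^k\|_r\le W_{k-1}\le\|d^{k-1}\|_r . \tag{4}$$
Let $n=\lceil3\kappa\log(4N\kappa)\rceil$. Since $\log(1+\lambda\mu)\ge1/\kappa$,
$$(1+\lambda\mu)^n\ge(4N\kappa)^3\ge\frac{\sqrt{2N}\,D}{2\lambda\eta}.$$

Call player $i$ *slow* at iteration $k$ if $\|d_i^k\|\le2\lambda\eta$. Suppose that all players in the $j-1$ heaviest occupied scales are slow at iteration $k$. Let $R$ be the least weight in the $j$-th scale. Slow players contribute nothing to $W_k$, so $W_k\le\sqrt{2NR}\,D$, however large their weights are. By (4), $\|d^{k+n}\|_r\le2\lambda\eta\sqrt R$. Hence all players in the $j$ heaviest scales are slow at iteration $k+n$.

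By induction, every player is slow at iteration $k=1+Hn\le7(N\kappa)^2$. At that iteration, (3) gives $\|F_i(z^k)+s_i^k\|\le\mu D+(4k+3)\eta\le\rho$. □

**Corollary 2.4.** *Assume A.1–A.3 and exact gradients, and let $\kappa=1+4\ell D/\rho$. A deterministic method that does not know $r$ finds $z$ with $\operatorname{dist}(0,F_i(z)+\partial g_i(z_i))\le\rho$ for all $i$, and evaluates each $F_i$ at most*
$$\mathcal O\Big(H\kappa\sqrt{1+L_i/\ell}\;\log^3(4N\kappa L/\ell)\Big)$$
*times.*

*Proof.* We implement step 1 with $\lambda=1/(2\ell)$. Let
$$h_i(x)=g_i(x)+\frac\mu2\|x-z_i^0\|^2+\frac1{2\lambda}\|x-z_i^{k-1}\|^2+4k\eta\|x-z_i^{k-1}\| .$$
By A.2, the map $z\mapsto(\operatorname{argmin}\{\Psi_i(\cdot,z_{-i})+h_i\})_i$ is a $1/2$-contraction in $\|\cdot\|_\infty$. Let $\hat z$ be its fixed point, and let $\delta=\eta/[3L(1+\lambda L)]$.

Consider one block problem. After $m$ gradient evaluations at feasible points, the accelerated method of [16] has objective error $\mathcal O(L_i/m^2)$ times the initial squared distance to the minimizer. The objective is $2\ell$-strongly convex. Restarting therefore reaches distance $\delta$ in $\mathcal O(\sqrt{1+L_i/\ell}\,\log(2+D/\delta))$ evaluations.

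Thus $\mathcal O(\log(2+D/\delta))$ inexact applications of the contraction give $z$ with $\|z-\hat z\|_\infty\le3\delta$. Set $z_i^k=\operatorname{argmin}\{\langle F_i(z),\cdot\rangle+h_i\}$, so that $\|z^k-\hat z\|_\infty\le3\lambda L\delta$. The optimality conditions give (3), with left side $\|F_i(z^k)-F_i(z)\|\le\eta$. Theorem 2.3 completes the proof. □

For $N=2$, this bound has the same dependence on $L_i$, $\ell$ and $\rho$ as [6, Corollary 4.2], up to logarithms. It requires bounded domains and both cross constants, which [6] does not. In exchange, it holds uniformly over all weights in (1).

## 3 A stochastic method for one weight scale

Combining F-BD with minibatches would be wasteful, because its error tolerance is polynomially small. This section builds a procedure with the right dependence on the noise. Subsection 3.1 states it, Subsection 3.2 analyzes a group of players, and Subsection 3.3 proves the resulting guarantee.

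From now on we also assume:

**A.4** each $g_i$ is the indicator of $X_i$, and $\|F_i\|\le G$ on $X$. A call at $(i,z)$, with $z\in X$, returns $F_i(z)+\xi$, where $\|\xi\|\le\sigma$ and $\xi$ has mean zero given the past. The bounds $G$ and $\sigma$ are known.

The constant $G$ will appear only in logarithms. Define
$$\operatorname{gap}_i(z):=\max_{x\in X_i}\langle F_i(z),z_i-x\rangle .$$
If all gaps are at most $\varepsilon$, then $z$ is an $\varepsilon$-Nash equilibrium.

### 3.1 Description of the method

Rescale the strategies, and multiply all costs by one common factor, so that $D=1$ and $\max\{L,G,\sigma,\varepsilon\}=1$. Let $Q=2^q$ be the least power of two with $Q\ge c_0N/\varepsilon^2$, where $c_0$ is a large universal constant. Set
$$P=Q^{31},\qquad J=68q,\qquad \tau=2^{-J},\qquad \Delta=\frac{\varepsilon}{200q^2},\qquad \eta=\frac{\Delta}{31J},$$
$$\bar\sigma=4\sigma+\eta,\qquad B=\frac{8\bar\sigma^2}{\eta},\qquad \psi(s)=\int_0^s\big[2Lt+B\log(1+t/\tau)\big]\,dt,\qquad T=\Big\lceil\frac{\psi'(1)}\eta\Big\rceil .$$
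For $c_0$ large enough,
$$\eta\ge1/Q,\qquad JT\le Q^3,\qquad T=\mathcal O(q^7C), \tag{5}$$
and the right side of (2) is at most $\tau$.

The procedure takes a set $A$ of *active* players and a nonempty subset $U\subseteq A$ of *open* players. Open players try to make their gaps small. The other active players only try to keep their gaps from growing. Inactive players remain at their initial strategies and make no calls.

**Algorithm 1: settling the heaviest open players**

0) Let $a\in X$, the sets $U\subseteq A$, and vectors $\hat F_i$ for $i\in A\setminus U$ be given. Set $w=a$ and
$$\phi_i(x)=\begin{cases}0,&i\in U,\\ \langle\hat F_i,a_i-x\rangle_++\eta\|x-a_i\|,&i\in A\setminus U;\end{cases}$$

1) let $V_i$ be the Bregman distance of $\psi(\|\cdot-w_i\|)$, and set $y^0=w$. For $t=1,\dots,T$, define
$$\mathcal P_i(m):=\operatorname{argmin}_{x\in X_i}\big\{\langle m_i,x\rangle+\phi_i(x)+27\eta\|x-w_i\|+V_i(x,y_i^{t-1})\big\}$$
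and do the following:
   - (a) starting from $m=0$, replace $m$ by the oracle's answers at $\mathcal P(m)$ a total of $q$ times, and call the result $m^t$;
   - (b) set $z^t=\mathcal P(m^t)$, obtain fresh answers $v^t$ at $z^t$, and set $y^t=\mathcal P(v^t)$;

2) add $30\eta\|\cdot-w_i\|$ to each $\phi_i$, and then replace $w$ by $\frac1T\sum_tz^t$. If this step has been executed $J$ times, output $w$; otherwise return to step 1.

**end**

One pass through steps 1 and 2 is a *phase*. Each active player makes $JT(q+1)=\mathcal O(q^9C)$ calls in total.

**Lemma 3.1.** *The following statements hold, with norms taken over the active players:*

*(a) $\mathcal P$ is $1/(2L)$-Lipschitz in $\|\cdot\|_\infty$;*

*(b) if $\|m_i-m_i'\|\le B/2$, then*
$$\|\mathcal P_i(m)-\mathcal P_i(m')\|\le\frac{2\|m_i-m_i'\|}{B}\big(\|\mathcal P_i(m)-w_i\|+\tau\big);$$

*(c) $\|m^t-F(z^t)\|_\infty\le3\sigma+\eta$.*

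*Proof.* At distance $s$ from $w_i$, the Hessian of $\psi(\|\cdot-w_i\|)$ has eigenvalues $\psi''(s)$ and $\psi'(s)/s$. Both are at least $2L+B/(s+\tau)$. Let $e=\|\mathcal P_i(m)-\mathcal P_i(m')\|$ and $s=\|\mathcal P_i(m)-w_i\|$. The two optimality conditions give
$$\Big(2L+\frac{B}{s+\tau+e}\Big)e\le\|m_i-m_i'\|,$$
which implies (a) and (b).

By (a), $F\circ\mathcal P$ is a $1/2$-contraction. Hence one replacement in step 1(a) turns $\alpha=\|m-F(\mathcal P(m))\|_\infty$ into at most $(\alpha+\sigma)/2+\sigma$. Initially $\alpha\le1$, and $2^{-q}\le\eta$, so (c) follows. □

### 3.2 Estimates for a group of players

The analysis will use a modified run of Algorithm 1, so we allow some freedom in how $m^t$ and $v^t$ are produced. Call a run *admissible* if, at every step,
$$z^t=\mathcal P(m^t),\qquad y^t=\mathcal P(v^t),\qquad v^t=f^t+\xi^t,\qquad \|m^t-f^t\|_\infty\le3\sigma+\eta .$$
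Here $\|\xi^t\|_\infty\le\sigma$, and $\xi^t$ has mean zero given the past, which includes $z^t$ and $f^t$. The next result is proved in Appendix A.

**Lemma 3.2.** *Consider a phase of an admissible run and a player $i\in A$. There is a random variable $Z_i$ with $\mathbb EZ_i\le2\tau$ such that, for all $x\in X_i$,*
$$\frac1T\sum_t\Big[\langle f_i^t,z_i^t-x\rangle+\phi_i(z_i^t)+26\eta\|z_i^t-w_i\|\Big]\le\phi_i(x)+29\eta\|x-w_i\|+Z_i .$$

Now fix $S\subseteq A$. For vectors indexed by $S$, write
$$\langle u,u'\rangle_S=\sum_{i\in S}r_i\langle u_i,u_i'\rangle,\qquad |u|_S=\sum_{i\in S}r_i\|u_i\|,\qquad \phi(u)=\sum_{i\in S}r_i\phi_i(u_i).$$
Let $\bar F(u):=F_S(u,a_{-S})$ for $u\in X_S:=\prod_{i\in S}X_i$. Let $\mathcal E_j\ge0$ be the value, after $j$ phases, of
$$\sup_{u\in X_S}\big\{\langle\bar F(u),w-u\rangle_S+\phi(w)-\phi(u)\big\}.$$
Let $\mathcal M_S$ be the largest value of $|z-a|_S$ over all points $z^t$ and $w$ of the run.

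**Lemma 3.3.** *Suppose that, for a constant $\delta\ge0$, every step of an admissible run satisfies*
$$\langle\bar F(u)-f^t,z^t-u\rangle_S\le\delta+\eta|z^t-u|_S\qquad\forall u\in X_S. \tag{6}$$
*Then, with $\bar\delta:=\delta+2\tau\sum_{i\in S}r_i$,*
$$\mathbb E\,\mathcal E_J\le\tau\mathcal E_0+3\bar\delta,\qquad \mathbb E\,\mathcal M_S\le Q^4(\mathcal E_0+\bar\delta).$$

*Proof.* Consider phase $j$, which moves $w$ to $w^+$. Let $\bar s_j=\frac1T\sum_t|z^t-w|_S$, so that $|w^+-w|_S\le\bar s_j$. Let $Z=\delta+\sum_{i\in S}r_iZ_i$, so that $\mathbb EZ\le\bar\delta$.

Add the inequalities of Lemma 3.2 with weights $r_i$. By (6), the triangle inequality and the convexity of $\phi$, every $u\in X_S$ satisfies
$$\langle\bar F(u),w^+-u\rangle_S+\phi(w^+)-\phi(u)+25\eta\bar s_j\le30\eta|u-w|_S+Z. \tag{7}$$
Step 2 adds $30\eta|\cdot-w|_S$ to $\phi$. Therefore (7) gives $\mathcal E_j\le5\eta\bar s_j+Z$.

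Next take $u=(w+w^+)/2$ in (7) and in the definition of $\mathcal E_{j-1}$, and add the two inequalities. The terms containing $\bar F(u)$ cancel, and $\phi(w)+\phi(w^+)\ge2\phi(u)$. Hence
$$10\eta\bar s_j\le\mathcal E_{j-1}+Z,\qquad\text{and so}\qquad \mathcal E_j\le\tfrac12\mathcal E_{j-1}+\tfrac32Z .$$
It follows that $\mathbb E\,\mathcal E_j\le2^{-j}\mathcal E_0+3\bar\delta$ and $10\eta\,\mathbb E\bar s_j\le\mathcal E_0+4\bar\delta$. Finally, $\mathcal M_S\le T\sum_j\bar s_j$, and (5) completes the proof. □

### 3.3 Guarantee for Algorithm 1

We first show that a move of small weighted length has little effect on the incentives of a heavy player.

**Lemma 3.4.** *Let $z,z'\in X$ satisfy $z_i=z_i'$ and $\sum_jr_j\|z_j-z_j'\|\le\omega^2r_i$, where $0<\omega\le1$. Then $|\langle F_i(z)-F_i(z'),x-z_i\rangle|\le2\omega$ for every $x\in X_i$.*

*Proof.* Obtain $y$ from $z$ by replacing $z_i$ with $z_i+\omega(x-z_i)$. Since $\|F_j(y)-F_j(z')\|\le1$ for all $j$, inequality (1) for $y$ and $z'$ gives
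$$r_i\omega\langle F_i(y)-F_i(z'),x-z_i\rangle\ge-\omega^2r_i .$$
Together with $\|F_i(y)-F_i(z)\|\le\omega$, this proves one side of the bound. Exchanging $z$ and $z'$ proves the other. □

**Proposition 3.5.** *Assume A.1–A.4 and $\|\hat F_i-F_i(a)\|\le\eta$ for $i\in A\setminus U$. Let $R:=\max_{i\in U}r_i$. With probability at least $1-Q^{-2}$, the output $w$ of Algorithm 1 satisfies:*

*(a) $\operatorname{gap}_i(w)\le\operatorname{gap}_i(a)+Q^{-2}$ for every $i\in[N]$ with $r_i\ge PR$;*

*(b) $\operatorname{gap}_i(w)\le\operatorname{gap}_i(a)+\Delta$ for every $i\in A$ with $r_i\ge R/P$;*

*(c) $\operatorname{gap}_i(w)\le\Delta$ for every $i\in U$ with $r_i\ge R/P$.*

*Proof.* Let $S=\{i\in A:r_i<PR\}$, which contains $U$. Define radii
$$b_j=Q^8R/r_j\quad(j\in S),\qquad b_j=Q^{-3}\quad(j\notin S).$$
Let $\Pi$ be the blockwise projection onto $\mathcal B=\{z\in X:\|z_j-a_j\|\le4b_j\text{ for all }j\}$, and set
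$$\tilde F_i(z)=\begin{cases}F_i(z_S,(\Pi z)_{-S}),&i\in S,\\ F_i(z_i,(\Pi z)_{-i}),&i\in A\setminus S.\end{cases}$$
This map agrees with $F$ on $\mathcal B$, is bounded by one, and is $L$-Lipschitz in $\|\cdot\|_\infty$.

Consider the following modified run. Step 1(a) is first carried out with the true oracle. If the resulting point $\mathcal P(m)$ lies outside $\mathcal B$, it is rejected, and step 1(a) is redone with $\tilde F$. Step 1(b) always samples $\tilde F$. The proof of Lemma 3.1(c) also applies to $\tilde F$, so this run is admissible with $f^t=\tilde F(z^t)$. It coincides with the true run unless a rejection occurs.

*The group $S$.* We have $\|\tilde F_i(z)-\bar F_i(z_S)\|\le4Q^{-3}\le\eta$ for $i\in S$. Hence A.3 gives (6) with $\delta=0$, and $\bar\delta\le2\tau QPR$.

For $i\in A\setminus U$, the initial function $\phi_i$ vanishes at $a_i$ and dominates $\langle F_i(a),a_i-\cdot\,\rangle$. By A.3, it follows that $\mathcal E_0\le\sum_{i\in U}r_i\operatorname{gap}_i(a)\le QR$. Lemma 3.3 yields
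$$\mathbb E\,\mathcal E_J\le7Q^{-36}R,\qquad \mathbb E\,\mathcal M_S\le2Q^5R .$$

*A single player $i\in A\setminus S$.* For the group $\{i\}$, the same reasoning shows that the initial value of $\mathcal E$ is zero. To verify (6), compare $\tilde F_i(z)$ with $F_i(z_i,a_{-i})$. Since $|\Pi z-a|_S\le4Q^9R$, Lemma 3.4 with $\omega=2Q^{-11}$ controls the effect of the players in $S$. The remaining players change $F_i$ by at most $4Q^{-3}\le\eta$ in norm.

Because $F_i(\cdot,a_{-i})$ is monotone, (6) holds for $\{i\}$ with $\delta=4Q^{-11}r_i$. Lemma 3.3 gives $\mathbb E\,\mathcal M_{\{i\}}\le5Q^{-7}r_i$.

By Markov's inequality, outside an event of probability at most $14Q^{-3}\le Q^{-2}$, we have
$$\mathcal E_J\le Q^{-2}R/P,\qquad \mathcal M_S\le Q^8R,\qquad \mathcal M_{\{i\}}\le Q^{-3}r_i\quad(i\in A\setminus S), \tag{8}$$
where $\mathcal E_J$ refers to $S$. Assume (8) from now on. Then the $j$-th block of every point $z^t$ and $w$ lies within $b_j$ of $a_j$.

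*No rejection occurs.* Suppose that $m'$ was rejected and replaced by $m^t$. Since $z^t\in\mathcal B$, both vectors satisfy $\|m-F(\mathcal P(m))\|_\infty\le\bar\sigma$. As $F\circ\mathcal P$ is a $1/2$-contraction, $\|m'-m^t\|_\infty\le4\bar\sigma\le B/2$. Lemma 3.1(b) and $\tau\le b_j$ then give
$$\|\mathcal P_j(m')-a_j\|\le\|z_j^t-a_j\|+\|z_j^t-w_j\|+\tau\le4b_j ,$$
which contradicts the rejection. Thus the modified run is the true run.

*Statement (a).* Let $r_i\ge PR$ and $x\in X_i$. The players outside $S$ have moved by at most $Q^{-3}$. Using this and then Lemma 3.4,
$$\langle F_i(w),w_i-x\rangle\le\langle F_i(w_S,a_{-S}),a_i-x\rangle+2Q^{-3}\le\operatorname{gap}_i(a)+4Q^{-11}+2Q^{-3}.$$
This proves (a), and also (b) for $i\notin S$.

*Statements (b) and (c).* Let $i\in S$ with $r_i\ge R/P$, and let $x\in X_i$. In the definition of $\mathcal E_J$, take $u_i=w_i+\eta(x-w_i)$ and $u_j=w_j$ for $j\ne i$. Convexity of $\phi_i$ and (8) give
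$$\eta\big[\langle\bar F_i(u),w_i-x\rangle+\phi_i(w_i)-\phi_i(x)\big]\le Q^{-2}\le\eta^2 .$$
Since $\|\bar F_i(u)-F_i(w)\|\le\eta$ and $\phi_i\ge0$, we obtain $\operatorname{gap}_i(w)\le\max_{X_i}\phi_i+2\eta$.

This maximum is at most $30J\eta$ if $i\in U$, and at most $\operatorname{gap}_i(a)+(30J+2)\eta$ otherwise. Both statements follow from $\Delta=31J\eta$. □

## 4 Weight-free algorithm for the stochastic problem

This section proves the upper bounds. In terms of the original data,
$$q=\mathcal O\Big(\log\big(2N[1+(LD^2+GD+\sigma D)/\varepsilon]\big)\Big).$$
Group the players according to $\lfloor\log_Pr_i\rfloor$. Since $P$ is a power of two, there are at most $H$ nonempty groups. Number them $1,2,\dots$ from the heaviest, and call the number $h_i$ of the group of player $i$ its *level*.

Let $h$ be the least level in $U$. Then part (a) of Proposition 3.5 covers all players with $h_i\le h-2$, and the weight condition in (b) and (c) holds whenever $h_i\le h$.

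All vectors $\hat F_i$ below are averages of $T$ calls. By (2), each is $\eta$-accurate except with probability $\tau$.

**Theorem 4.1.** *Assume A.1–A.4, and suppose that $r$ is known. With probability at least $4/5$, an $\varepsilon$-Nash equilibrium can be found with $\mathcal O(q^9C)$ calls per player, in $\mathcal O(q^9HC)$ rounds.*

*Proof.* For $h=1,2,\dots$, run Algorithm 1 from the current point, with level $h$ open and with levels $h-1$ and $h$ active. Each player is active at most twice. Suppose that all estimates and runs succeed, which has probability at least $4/5$. Then a player's gap is at most $\Delta$ after its own run and at most $2\Delta$ after the next. It is at most $2\Delta+NQ^{-2}\le\varepsilon$ at the end. □

Without the weights, we must decide from noisy gaps whom to open. A player whose gap jumps is light, and opening it is harmless. A slow rise is harder to interpret: the player may have been disturbed long ago, and opening it could undo all work since then. The next algorithm responds to rises on each time scale with a small probability.

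A *dyadic interval* is a set of integers $(s,t]$ with $s\ge0$ whose length is a power of two dividing $t$.

**[WF] A weight-free algorithm for the Nash equilibrium problem**

0) Let $a^0\in X$ be given, and set $U_1=[N]$ and $t=1$. Whenever a point $a^s$ becomes available, including $a^0$, compute estimates $\hat F_i^s$ of $F_i(a^s)$ and set $\gamma_i^s=\max_{x\in X_i}\langle\hat F_i^s,a_i^s-x\rangle$;

1) obtain $a^t$ from Algorithm 1 with $a=a^{t-1}$, $\hat F=\hat F^{t-1}$, $U=U_t$ and $A=[N]$;

2) mark the interval $(t-1,t]$, and mark each longer dyadic interval ending at $t$ independently with probability $p=1/(30q)$. Call $(s,t]$ *steep for $i$* if $\gamma_i^t>\gamma_i^s+2\Delta$;

3) put $i$ in $U_{t+1}$ if either
   - $i\in U_t$ and $\gamma_i^t>2\Delta$, or
   - some marked interval ending at $t$ is steep for $i$;

4) if $U_{t+1}=\emptyset$ or $t=2N$, output $a^t$; otherwise increase $t$ by one and return to step 1.

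**end**

Two features deserve mention. First, the algorithm uses neither $r$ nor $H$. Second, each player needs only its own oracle answers, the common random marks, and one bit per iteration saying whether anyone is open.

**Theorem 4.2.** *Assume A.1–A.4. With probability at least $4/5$, the WF algorithm stops within $2H$ iterations, and its output has $\operatorname{gap}_i\le\varepsilon$ for every $i$. On this event it uses $\mathcal O(q^9HC)$ rounds and $\mathcal O(q^9NHC)$ calls.*

*Proof.* Except with probability $2NQ^{-2}+N(2N+1)\tau$, all estimates are $\eta$-accurate and all runs of Algorithm 1 satisfy Proposition 3.5. We work on this event, so that $|\gamma_i^t-\operatorname{gap}_i(a^t)|\le\eta$.

*Termination.* Let $h(t)$ be the least level in $U_t$. Let $Y_t$ be the sum of $|I|+1$ over all marked intervals $I$ of length at least two that end before $t$. We claim that
$$h(t)\ge t-Y_t\quad\text{whenever }U_t\ne\emptyset. \tag{9}$$
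This holds for $t=1$. For the induction step, let $i\in U_{t+1}$.

Suppose first that $i$ was opened by the first rule of step 3, or by the unit interval. Since $\Delta+2\eta\le2\Delta$, Proposition 3.5(b) and (c) force
$$h_i\ge h(t)+1\ge t+1-Y_{t+1}.$$

Otherwise, a longer marked interval $I=(s,t]$ is steep for $i$. If $h_i\le h(k)-2$ held for all $k\in I$, Proposition 3.5(a) would bound the rise by $2NQ^{-2}+2\eta\le2\Delta$. Hence, for some $k\in I$,
$$h_i\ge h(k)-1\ge s-Y_t=t+1-(Y_t+|I|+1)\ge t+1-Y_{t+1}.$$
This proves (9).

Levels do not exceed $H$, so $U_{2H+1}\ne\emptyset$ requires $Y_{2H+1}>H$. On the other hand,
$$\mathbb EY_{2H+1}\le p\sum_{j=1}^q\frac{2H}{2^j}(2^j+1)\le3pqH=\frac H{10}.$$
Thus, outside an event of probability at most $1/10$, the algorithm stops at some $t\le2H$ with $U_{t+1}=\emptyset$.

*Accuracy.* Fix $i$ and $s$. List the dyadic intervals of length at least two in $(s,2N]$ that are steep for $i$, in the order in which their marks are drawn. Steepness is determined before the mark is drawn. So the probability that the list begins with $90q^2$ unmarked intervals is at most
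$$(1-p)^{90q^2}\le Q^{-3}.$$
Outside an event of probability at most $1/Q$, this happens for no pair $(i,s)$.

Now let $s\le t$ be the last iteration with $i\in U_s$. Then $\gamma_i^s\le2\Delta$, and no marked interval in $(s,t]$ is steep for $i$. In particular, no unit interval in $(s,t]$ is steep, and fewer than $90q^2$ longer dyadic intervals are.

Partition $(s,t]$ into at most $2q$ dyadic intervals, and bisect steep pieces until none is left. This produces at most $2q+90q^2$ pieces, each with a rise of at most $2\Delta$. Consequently,
$$\operatorname{gap}_i(a^t)\le2\Delta(1+2q+90q^2)+\eta\le200q^2\Delta=\varepsilon .$$
For large $c_0$, the exceptional probabilities sum to less than $1/5$. □

The power $q^9$ has not been optimized.

## 5 Lower complexity bounds

This section shows that Theorems 4.1 and 4.2 can be improved only by logarithmic factors. The methods considered may be randomized and may query arbitrary feasible points. Their cost is measured in the worst case.

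**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $N\ge2$, $1\le H\le N$, $\sigma\ge0$ and $0<\varepsilon\le cLD^2$. Consider the games, in all dimensions, that satisfy A.1–A.4 with $G=LD$ and with weights occupying at most $H$ scales. Suppose that a method finds an $\varepsilon$-Nash equilibrium of each such game with probability at least $2/3$. Then:*

*(a) it needs at least $cNC$ calls and at least $cHC$ rounds, even if it is given the weights;*

*(b) it needs at least $cNHC$ calls if it is not given the weights.*

By scaling, we may take the strategy sets to be unit balls $\mathbb B\subset\mathbb R^d$ and $L$ to be a large universal constant. Then $\varepsilon$ is below a small universal constant. The building block is the following lemma, proved in Appendix B.

**Lemma 5.2.** *There is an integer $n\ge4$, with $n=\Omega(C)$, such that the following holds for every $\beta>0$ and all large $d$. There are a random convex–concave function $\Phi$ on $\mathbb B\times\mathbb B$, an unbiased oracle for its partial gradients with noise at most $\sigma$, and a random vector $\theta\in\mathbb B$, such that:*

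*(a) the norm and the Lipschitz constant of $\nabla\Phi$ are bounded by a universal constant;*

*(b) every $(x,y)$ with duality gap at most $3\varepsilon$ has $\langle\theta,x\rangle\ge1/4$;*

*(c) a method making at most $n$ calls outputs $x\in\mathbb B$ with $\langle\theta,x\rangle>1/8$ with probability at most $\beta$.*

We call $(\Phi,\theta)$ a *puzzle*. In the game below, many pairs of players face puzzles, and only one hidden pair matters at a time. When that pair succeeds, the puzzles of all lighter pairs are replaced.

*Proof of Theorem 5.1.* Form $K=\lfloor N/2\rfloor$ pairs with strategies $(x^k,y^k)$. A leftover player has zero cost and is given the weight of any other player. Let $H'=\min\{H,\lceil K/2\rceil\}$, so that $H'\ge H/6$.

Draw independent puzzles $(\Phi^{k,s},\theta^{k,s})$ for $k\le K$ and $s\le H'$. Independently, draw a uniformly random sequence of distinct pairs $\pi(1),\dots,\pi(H'-1)$. Pair $\pi(j)$ has level $j$, and all other pairs have level $H'$.

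For $j<H'$, let $e_j(z)$ be the projection of $8\langle\theta^{\pi(j),j},x^{\pi(j)}\rangle-1$ onto $[0,1]$. Define
$$\omega_s(e)=\big(2\min\{e_1,\dots,e_{s-1},1-e_s\}-1\big)_+ .$$
At any $e$, at most one $\omega_s$ is nonzero. For a pair $k$ of level $j$, let
$$\Phi^k(z)=\sum_{s\le j}\omega_s\big(e_1(z),\dots,e_{j-1}(z),0\big)\,\Phi^{k,s}(x^k,y^k).$$
Its two players have costs $\Phi^k+\frac\varepsilon2\|x^k\|^2$ and $-\Phi^k+\frac\varepsilon2\|y^k\|^2$.

Comparing the gradients at two points involves at most two summands, so A.2 holds with universal constants. Lemma 2.1 gives A.3 with $H'$ distinct weights. A call to the game is answered with at most one call to one puzzle, multiplied by $\omega_s\le1$, so A.4 holds.

At an $\varepsilon$-Nash equilibrium, every pair has duality gap at most $3\varepsilon$ for $\Phi^k$. Lemma 5.2(b) and induction on the level show that all $e_j$ equal one, and that
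$$\langle\theta^{k,j},x^k\rangle\ge1/4\quad\text{for every pair $k$, where $j$ is its level.} \tag{10}$$

*An idealized run.* Divide the run into stages $1,\dots,H'$. Stage $s<H'$ ends when puzzle $(\pi(s),s)$ receives its $n$-th call. During stage $s$, the idealized oracle replaces $e_j$ by zero for all $j\ge s$. Thus no puzzle with second index above $s$ is called in that stage. The run is cut off at the method's worst-case budget.

Call the run *lucky* if a query or the output has $\langle\theta^{k,s},x^k\rangle>1/8$ while puzzle $(k,s)$ has received fewer than $n$ calls. Until its $n$-th call, a puzzle affects the idealized run only through its own oracle. Apply Lemma 5.2(c) to each puzzle and each time, and take a union bound. For small $\beta$, the run is lucky with probability at most $1/10$.

If the run is not lucky, it coincides with the true run. If it also succeeds, (10) shows that all stages were reached. Moreover, in the last stage, each of the at least $K/2$ pairs of level $H'$ received $n$ calls.

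*Proof of (a).* The last stage alone takes $nK/2$ calls. Each stage contains $n$ calls to one pair, so it meets at least $n/2$ rounds. Consecutive stages share at most one round, so there are at least $H'n/4$ rounds. The weights reveal only $\pi$, and this argument remains valid when $\pi$ is known.

*Proof of (b).* Fix $s<H'$, and condition on all randomness except $\pi(s),\pi(s+1),\dots$. Until stage $s$ ends, the answers do not depend on these variables. Therefore the order in which the puzzles $(k,s)$ would reach $n$ calls is fixed, whereas $\pi(s)$ is uniform on at least $K/2$ pairs. Stage $s$ thus ends within $nK/20$ calls with probability at most $1/10$.

By Markov's inequality, the probability that at least $H'/2$ stages end this quickly is at most $1/5$. Since $2/3>1/10+1/5$, some successful run is not lucky and has at least $H'/2$ stages with at least $nK/20$ calls each. This run makes $\Omega(NHC)$ calls. □

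## A Proof of Lemma 3.2

Drop the index $i$, and let $\varphi=\phi+27\eta\|\cdot-w\|$. The optimality conditions for $y^t$ and $z^t$ imply
$$\langle v^t,y^t-x\rangle+\varphi(y^t)-\varphi(x)\le V(x,y^{t-1})-V(x,y^t)-V(y^t,y^{t-1}),$$
$$\langle m^t,z^t-y^t\rangle+\varphi(z^t)-\varphi(y^t)\le V(y^t,y^{t-1}).$$
Adding them gives
$$\langle v^t,z^t-x\rangle+\varphi(z^t)-\varphi(x)\le V(x,y^{t-1})-V(x,y^t)+\langle v^t-m^t,z^t-y^t\rangle .$$
Since $\|v^t-m^t\|\le\bar\sigma$, Lemma 3.1(b) bounds the last term by $\eta(\|z^t-w\|+\tau)$. Also, $V(x,y^0)=\psi(\|x-w\|)\le T\eta\|x-w\|$. Averaging over $t$ yields
$$\frac1T\sum_t\Big[\langle v^t,z^t-x\rangle+\phi(z^t)+26\eta\|z^t-w\|\Big]\le\phi(x)+28\eta\|x-w\|+\eta\tau .$$

Let $\bar\xi=\frac1T\sum_t\xi^t$. Substitute $v^t=f^t+\xi^t$, and use $\langle\bar\xi,x-w\rangle\le\eta\|x-w\|+(\|\bar\xi\|-\eta)_+$. This proves the inequality of the lemma with
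$$Z=\eta\tau+(\|\bar\xi\|-\eta)_++\frac1T\sum_t\langle\xi^t,w-z^t\rangle .$$
The last sum has mean zero. By (2), the middle term has mean at most $\sigma\tau\le\tau$. Hence $\mathbb EZ\le2\tau$. □

## B Proof of Lemma 5.2

Under the normalization of Section 5, $C=\Theta(1/\varepsilon+\sigma^2/\varepsilon^2)$. We give one construction for each of the two terms.

*The case $\sigma^2\ge\varepsilon$.* Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\Phi(x,y)=-6\varepsilon\langle\theta,x\rangle$. The duality gap is $6\varepsilon(1-\langle\theta,x\rangle)$, so (a) and (b) hold.

A call for $\nabla_y\Phi$ returns zero. A call for $\nabla_x\Phi$ returns $-\sigma\zeta/2$, where $\zeta\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $\alpha\theta$, with $\alpha=12\varepsilon/\sigma\le1$. This oracle is unbiased, and its noise is at most $\sigma$.

Take $n=\lfloor1/(256\alpha^2)\rfloor$. Compare with the law under which all samples are uniform and independent of $\theta$. Under that law, Hoeffding's inequality bounds the probability of $\langle\theta,x\rangle>1/8$ by $e^{-d/128}$. The likelihood ratio of $n$ samples has second moment $(1+\alpha^2)^{nd}\le e^{d/256}$. By the Cauchy–Schwarz inequality, the true probability is at most $e^{-d/512}$, which proves (c).

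*The case $\sigma^2<\varepsilon$.* Here the oracle is exact. Let $n=2\lfloor1/(16\varepsilon)\rfloor$, and let $u_1,\dots,u_{2n}$ be a uniformly random orthonormal family in $\mathbb R^d$. Set $\zeta_0=n^{-1/2}$. For $j\ge1$, let $\zeta_j=\langle u_j,y\rangle$ if $j$ is odd, and $\zeta_j=\langle u_j,x\rangle$ if $j$ is even.

Fix a smooth function $b(s,t)$ that vanishes on $[-1,1]^2$ and equals $st$ outside $(-2,2)^2$. Let $M=\sup\|\nabla^2b\|$ and $b_\delta(s,t)=\delta^2b(s/\delta,t/\delta)$. For small $\delta>0$, define
$$\Phi=-\zeta_0\zeta_1+\sum_{j=1}^{2n-1}(-1)^{j+1}b_\delta(\zeta_j,\zeta_{j+1})+M\Big[\|x\|^2-\|y\|^2-\sum_{j=1}^{2n}(-1)^j(|\zeta_j|-2\delta)_+^2\Big],$$
$$\theta=n^{-1/2}\sum_{n/2<j\le n}u_{2j}.$$

Let $x^\perp$ be the part of $x$ orthogonal to the even-indexed $u_j$, and let $y^\perp$ be the part of $y$ orthogonal to the odd-indexed ones. For fixed $y$, the function $\Phi$ is $M\|x^\perp\|^2$ plus a sum of functions of single coordinates $\zeta_j$. The terms $b_\delta$ contribute curvature at least $-2M$ in $\zeta_j$, and they contribute none unless $|\zeta_j|<2\delta$. On that interval the bracketed term contributes $2M$.

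Hence $\Phi$ is convex in $x$, and likewise concave in $y$. Its Hessian is tridiagonal in the $\zeta_j$, with bounded entries, and $\|\nabla\Phi(0,0)\|\le1$. This proves (a).

As $\delta\to0$, the function $\Phi$ converges, uniformly on $\mathbb B\times\mathbb B$ and in $d$, to
$$\sum_{j=1}^n\zeta_{2j-1}(\zeta_{2j}-\zeta_{2j-2})+M\big(\|x^\perp\|^2-\|y^\perp\|^2\big).$$
This limit is nonpositive at $x=n^{-1/2}\sum_ju_{2j}$, for every $y$. Its maximum over $y$ is at least $(\sum_j(\zeta_{2j}-\zeta_{2j-2})^2)^{1/2}$. For small $\delta$, a duality gap of at most $3\varepsilon$ therefore makes this square root at most $4\varepsilon\le1/(2n)$. Then $\zeta_{2j}\ge n^{-1/2}/2$ for all $j$, which proves (b).

Finally, suppose that $|\zeta_j|\le\delta$ for all $j\ge k$. Then $\nabla\Phi(x,y)$ can be computed from $x$, $y$ and $u_1,\dots,u_k$. Consider the run in which the $k$-th call is always answered by that computation, and regard the output as query $n+1$.

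In this run, the $k$-th query depends only on $u_1,\dots,u_{k-1}$ and the method's random seed. Given these, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Hence $\Pr(|\zeta_j|>\delta)\le1/[(d-2n)\delta^2]$ for $j\ge k$.

For large $d$, a union bound shows that none of these events occurs, with probability at least $1-\beta$. In that case the run is the true run, and its output has $\langle\theta,x\rangle\le\sqrt n\,\delta\le1/8$. This proves (c). □
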